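\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{THM}{Theorem}
\newtheorem{LEM}[THM]{Lemma}
\newtheorem{PROP}[THM]{Proposition}
\theoremstyle{definition}
\newtheorem{REM}[THM]{Remark}
\newtheorem{EX}[THM]{Example}
\newtheorem{ASS}{Assumption}
\renewcommand{\theASS}{A\arabic{ASS}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\begin{center}
{\Large\bf A Short Proof of Accelerated Derivative\\[1ex]
Convergence for the Heavy-ball Method}\\
\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A theorem of Mehmood and Ochs says that, when the Heavy-ball method converges to a non-degenerate minimizer of a parametric objective, the derivatives of its iterates converge to the derivative of the minimizer at the same accelerated rate. We prove it in two elementary steps. Completing one square in two ways gives a norm in which the linearized method contracts. Shrinking the direction of differentiation then turns the iterates and their derivatives together into a small perturbation of that contraction. The argument needs no Gelfand formula, no matrix normal form and no prior rate for the iterates. We also recover the results on gradient descent and on inexact differentiation, and show by examples that neither the convergence hypothesis nor the strict step size bound can be dropped.
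\end{abstract}

\section{Introduction}

Let $x^*(u)$ denote the solution of
\begin{equation}\label{eq:P}\tag{$\mathcal P$}
\min_{x\in\R^N} f(x,u)\,,
\end{equation}
where $f$ is smooth and $u\in\R^P$ is a parameter. Bilevel optimization and hyperparameter learning call for the Jacobian $D_ux^*$. A common estimate is obtained by applying automatic differentiation (AD) to a solver for \eqref{eq:P}, such as the Heavy-ball method \cite{Pol64}:
\begin{equation}\label{eq:HB}\tag{HB}
x^{(k+1)}=x^{(k)}-\alpha\nabla_xf(x^{(k)},u)+\beta(x^{(k)}-x^{(k-1)})\,.
\end{equation}
Throughout, $\alpha>0$, $\beta\in[0,1)$, and $x^{(-1)}=x^{(0)}$ does not depend on $u$. The case $\beta=0$ is gradient descent.

The main result of Mehmood and Ochs \cite{MO19} is that convergence of $x^{(k)}$ carries over to $D_ux^{(k)}$, and so does acceleration. If the curvature lies between $m$ and $L$, then with Polyak's parameters both errors are $O((q+\gamma)^k)$ for every $\gamma>0$, where $q=(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$. This note offers the following:
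\begin{itemize}
\item A short proof of that result (Theorem~\ref{thm:main}), for all locally stable parameters. The whole proof, including the rate of the iterates, is in Sections~\ref{app:rate}--\ref{app:main}.
\item The companion results of \cite{MO19} for gradient descent and for inexact AD in both modes (Propositions~\ref{prp:GD} and~\ref{prp:inexact}).
\item A correction to the statement. The abstract of \cite{MO19} assumes that the iterates converge, and so do we. Section~4 of that paper omits this hypothesis and allows every $\alpha\le 2(1+\beta)/L$. In that form the claim is false (Section~\ref{sec:ex}).
\end{itemize}

\subsection{Related Work}

Gilbert \cite{Gil92} proved derivative convergence for fixed-point iterations whose Jacobian has spectral radius below one, and Christianson \cite{Chr94} treated reverse accumulation. The proofs known to us that cover \eqref{eq:HB} follow this spectral route. Written out in full, it has four steps:
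\begin{enumerate}
\item locate the eigenvalues of a non-symmetric $2N\times2N$ iteration matrix;
\item pass from its spectral radius to a norm bound, by Gelfand's formula or by a norm built from a Schur or Jordan form;
\item derive a rate for the iterates;
\item insert that rate into an inhomogeneous recursion for the derivative error, and estimate the resulting convolution sum.
\end{enumerate}
This is the plan of \cite{MO19}, which takes the first step from Polyak. Later work \cite{MO22,MO24,God25} extends the spectral approach to non-smooth problems or varying parameters. The most compact form of the last two steps that we know is due to Mehmood, Knoll and Ochs \cite{MKO26}. It starts from a contraction, and its authors point out that the Heavy-ball map generally is not one, so the first two steps are still needed. We replace steps 1 and 2 by one algebraic identity, and steps 3 and 4 by one homogeneous inequality.

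Both replacements have ancestors. Quadratic energies for three-term recursions are classical for difference schemes \cite{Sam70}. Ours is a rescaled form of the energy behind the Ostrowski--Reich theorem on over-relaxation \cite{Ost54}, and the link between over-relaxation and momentum iterations goes back to Golub and Varga \cite{GV61}. Related Lyapunov functions for \eqref{eq:HB} on quadratics appear in \cite{Verlet26,MeOs23,Orv23}. Liu et al.\ \cite{Liu26} use an energy to estimate the basin of attraction, and obtain the accelerated rate separately by linearization. Viewing iterates and derivatives as one system is familiar from piggyback differentiation \cite{GP04}, and rescaling one component is the usual way to weaken a triangular coupling. What we contribute is the combination of these devices into a direct proof.

Lessard, Recht and Packard \cite{LRP16} showed that \eqref{eq:HB} can cycle on strongly convex functions, and Goujaud, Taylor and Dieuleveut \cite{GTD23} showed that more smoothness does not prevent this. The periodic orbit in our Example~\ref{ex:cycle} is taken from Hernanz \cite{Her26}.

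\section{Problem Setting}

Let $\U\subset\R^P$ be open and $f\in C^2(\R^N\times\U)$. Suppose that each $f(\cdot,u)$ is convex and has exactly one minimizer $x^*(u)$. All results are pointwise in the parameter, so we fix $u\in\U$ and write $x^*=x^*(u)$ and
\[
H(x):=\nabla_x^2f(x,u)\,,\qquad G(x):=\nabla_{xu}f(x,u)\,,\qquad J(x):=\begin{bmatrix}H(x)&G(x)\end{bmatrix}.
\]
The symbol $\norm{\cdot}$ denotes the Euclidean norm and the induced operator norm. The next two assumptions are in force throughout, and both follow from those of \cite{MO19}.

\begin{ASS}\label{A1}
$H(x^*)$ is positive definite.
\end{ASS}

\begin{ASS}\label{A2}
There are $C\ge0$ and a closed ball $\B$ of positive radius centred at $x^*$ such that $\norm{J(x)-J(x^*)}\le C\norm{x-x^*}$ for $x\in\B$.
\end{ASS}

After shrinking $\B$, we can choose positive constants $m,L,\kappa$ with
\begin{equation}\label{eq:mL}
mI\preceq H(x)\preceq LI\,,\qquad \norm{G(x)}\le\kappa\qquad(x\in\B)\,.
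\end{equation}
Global bounds may be used when they exist. The implicit function theorem gives a $C^1$ branch of critical points through $x^*$, and by convexity these are the minimizers. Hence
\begin{equation}\label{eq:IFT}
D_ux^*=\varphi(x^*)\,,\qquad\text{where }\ \varphi(x):=-H(x)^{-1}G(x)\,.
\end{equation}
Note that $\norm{\varphi(x)}\le\kappa/m$ on $\B$.

\subsection{Recap of AD}

Define the symmetric matrix
\[
R(x):=(1+\beta)I-\alpha H(x)\,.
\]
For a direction $s\in\R^P$, forward mode computes $\dot x^{(k)}:=D_ux^{(k)}s$. By the chain rule, $\dot x^{(-1)}=\dot x^{(0)}=0$ and
\begin{equation}\label{eq:F}\tag{HB-F}
\dot x^{(k+1)}=R(x^{(k)})\dot x^{(k)}-\beta\dot x^{(k-1)}-\alpha G(x^{(k)})s\,.
\end{equation}
Its intended limit is $\dot x^*:=D_ux^*s$, and the two errors are
\[
e^{(k)}:=x^{(k)}-x^*\,,\qquad \dot e^{(k)}:=\dot x^{(k)}-\dot x^*\,.
\]
Reverse mode, run through $K$ iterations from a vector $r\in\R^N$, returns $r^TD_ux^{(K)}$. A bound on the Jacobian error therefore covers both modes.

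\subsection{Inexact AD}

The inexact variants \cite{Gil92,Chr94,MO19} freeze all coefficients at the last iterate $x^{(K)}$, so that earlier iterates need not be stored. Forward mode starts from $\hat x^{(-1)}=\hat x^{(0)}=0$ and reads
\begin{equation}\label{eq:FI}\tag{HB-FI}
\hat x^{(k+1)}=R(x^{(K)})\hat x^{(k)}-\beta\hat x^{(k-1)}-\alpha G(x^{(K)})s\,.
\end{equation}
Reverse mode acts on row vectors, which we number in the order of their computation. It starts from $\tilde x_{-1}=0$, $\tilde x_0=r^T$, $\tilde u_0=0$ and reads
\begin{equation}\label{eq:RI}\tag{HB-RI}
\tilde u_{k+1}=\tilde u_k-\alpha\tilde x_kG(x^{(K)})\,,\qquad
\tilde x_{k+1}=\tilde x_kR(x^{(K)})-\beta\tilde x_{k-1}\,.
\end{equation}

\section{AD of Gradient Descent}\label{sec:GD}

Without momentum, the method already contracts near $x^*$ in the Euclidean norm, and the known argument is short. We include it for completeness. The proof of the main theorem does not use this section.

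Let $\X:=\{x: f(x,u)\le f(x^{(0)},u)\}$. The following descent argument is standard (compare \cite{GFJ15}), and allowing momentum in it costs nothing.

\begin{LEM}\label{lem:conv}
If $H\preceq LI$ on $\X$ and $\alpha L<2(1-\beta)$, then the iterates of \eqref{eq:HB} stay in $\X$ and converge to $x^*$.
\end{LEM}

\noindent See Section~\ref{app:conv} for the proof.

\begin{PROP}\label{prp:GD}
Let $\beta=0$, $H\preceq LI$ on $\X$, and $\alpha<2/L$. Then $q_{GD}:=\max_{x\in\B}\norm{R(x)}<1$, and there is $k_0$ such that, for all $j\ge1$,
\[
\norm{e^{(k_0+j)}}\le q_{GD}^{\,j}\norm{e^{(k_0)}}\,,\qquad
\norm{\dot e^{(k_0+j)}}\le q_{GD}^{\,j}\norm{\dot e^{(k_0)}}+C_1\,j\,q_{GD}^{\,j-1}\norm{e^{(k_0)}}\,,
\]
where $C_1:=\alpha C\norm{(\dot x^*,s)}$. For $\alpha=2/(L+m)$ we have $q_{GD}\le(L-m)/(L+m)$.
\end{PROP}

\noindent See Section~\ref{app:GD} for the proof.

\section{AD of Heavy-ball Method}\label{sec:HB}

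Call a number $\tau$ \emph{admissible} for a symmetric matrix $R$ if
\begin{equation}\label{eq:adm}
\tau>\sqrt\beta\qquad\text{and}\qquad\tau+\beta/\tau>\norm R\,.
\end{equation}
Since $\tau+\beta/\tau$ increases to infinity on $(\sqrt\beta,\infty)$, the admissible numbers form an open half-line. For $R=R(x)$ we denote it by $(q(x),\infty)$. The number $q(x)$ will be our rate.

\begin{LEM}\label{lem:rate}
Let $x\in\B$.
\begin{enumerate}
\item[(i)] If $\alpha\norm{H(x)}<2(1+\beta)$, then $q(x)<1$.
\item[(ii)] Let $q^*:=(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$. Polyak's parameters $\alpha=4/(\sqrt L+\sqrt m)^2$ and $\beta=(q^*)^2$ satisfy the condition in (i) and give $q(x)=q^*$.
\end{enumerate}
\end{LEM}

\noindent See Section~\ref{app:rate} for the proof. The next lemma says that every admissible number is a rate for the linearized method, and that small relative errors change it only slightly.

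\begin{LEM}\label{lem:key}
Let $\tau$ be admissible for a symmetric matrix $R$ of any size. There is $\sigma>0$ with the following property. If $\delta\ge0$ and a sequence of vectors satisfies
\[
\norm{z^{(k+1)}-Rz^{(k)}+\beta z^{(k-1)}}\le\sigma\delta\norm{z^{(k)}}\qquad(k\ge k_0)\,,
\]
then
\[
\sigma\norm{z^{(k)}}\le(\tau+\delta)^{k-k_0}\big(\norm{z^{(k_0)}}+\tau\norm{z^{(k_0-1)}}\big)\qquad(k\ge k_0)\,.
\]
\end{LEM}

\noindent See Section~\ref{app:key} for the proof. One application to $z^{(k)}=(e^{(k)},\dot e^{(k)})$, with a short direction $s$, gives the main theorem.

\begin{THM}\label{thm:main}
Let $\alpha\norm{H(x^*)}<2(1+\beta)$, and suppose that the iterates of \eqref{eq:HB} converge to $x^*$. Then $q:=q(x^*)<1$, and for every $\gamma>0$ there is $c$ such that
\[
\norm{x^{(k)}-x^*}+\norm{D_ux^{(k)}-D_ux^*}\le c\,(q+\gamma)^k\qquad(k\ge0)\,.
\]
With Polyak's parameters, $q=(\sqrt L-\sqrt m)/(\sqrt L+\sqrt m)$.
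\end{THM}

\noindent See Section~\ref{app:main} for the proof.

\begin{REM}\label{rem:compare}
Theorem~\ref{thm:main} loses nothing against the rate in \cite{MO19}. The bound there is $O(k(q_{HB}+\gamma)^k)$, where $q_{HB}$ is the supremum, over a ball around $x^*$, of the spectral radius $\rho(T(x))$ of
\[
T(x):=\begin{bmatrix}R(x)&-\beta I\\ I&0\end{bmatrix}.
\]
We check that $q(x)\le\rho(T(x))$, a fact needed only for this comparison. Take $v\neq0$ with $R(x)v=\lambda v$ and $|\lambda|=\norm{R(x)}$. The roots $\zeta_1,\zeta_2$ of $\zeta^2-\lambda\zeta+\beta$ are eigenvalues of $T(x)$, with eigenvectors $(\zeta_iv,v)$. If $\tau>\rho(T(x))$, then $\tau^2>|\zeta_1\zeta_2|=\beta$ and
\[
0<(\tau-|\zeta_1|)(\tau-|\zeta_2|)\le\tau^2-|\lambda|\tau+\beta\,,
\]
so $\tau$ is admissible.

Our step size condition covers the range $\alpha\le2(1+\beta)/L$ of \cite{MO19}, except when equality holds and $L=\norm{H(x^*)}$. In that case the conclusion can fail (Example~\ref{ex:end}).
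\end{REM}

Inexact AD is the case $\delta=0$ of Lemma~\ref{lem:key}.

\begin{PROP}\label{prp:inexact}
Let $x^{(K)}\in\B$, computed by any method, and let $\alpha\norm{H(x^{(K)})}<2(1+\beta)$. Then $q(x^{(K)})<1$, and for every $\tau>q(x^{(K)})$ there is $c$ such that, for all $k\ge0$,
\[
\norm{\hat x^{(k)}-\varphi(x^{(K)})s}\le c\,\tau^k\frac\kappa m\norm s\,,\qquad
\norm{\tilde u_k-r^T\varphi(x^{(K)})}\le c\,\tau^k\frac\kappa m\norm r\,.
\]
For $\beta=0$ these bounds also hold with $c=1$ and $\tau=\norm{R(x^{(K)})}$.
\end{PROP}

\noindent See Section~\ref{app:inexact} for the proof.

\section{Examples}\label{sec:ex}

Two scalar examples show that the two hypotheses of Theorem~\ref{thm:main} are needed. Both objectives are $C^\infty$ and strongly convex in $x$, so they meet the standing assumptions of \cite{MO19}.

\begin{EX}[Convergence of the iterates]\label{ex:cycle}
Let $\alpha=1/4$ and $\beta=3/4$, so that $\alpha L<2(1+\beta)$ means $L<14$. Choose a smooth $h$ with $2\le h''\le13.5$ and
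\[
h'(-3)=-17\,,\qquad h'(-1)=-10\,,\qquad h'(0)=3\,,\qquad h'(3)=12\,.
\]
This is possible because the secant slopes $3.5$, $13$ and $3$ lie strictly between the two bounds. The minimizer $x^*$ of $h$ belongs to $(-1,0)$. Take a smooth $\psi$ with compact support in $(-1,0)$ and $\psi'(x^*)\ne0$, and put $f(x,u):=h(x)+u\psi(x)$. For small $|u|$, the curvature in $x$ lies in $[1,13.9]$.

At $u=0$, the iterates started from $x^{(-1)}=x^{(0)}=3$ are
\[
x^{(1)}=0\,,\quad x^{(2)}=-3\,,\quad x^{(3)}=-1\,,\quad x^{(4)}=x^{(5)}=3\,,
\]
and they repeat with period five. Up to scale, this is the orbit of \cite[Theorem~D]{Her26}. Since $G=\psi'$ vanishes on the orbit, \eqref{eq:F} gives $D_ux^{(k)}=0$ for every $k$. However, $D_ux^*=-\psi'(x^*)/h''(x^*)\ne0$.
\end{EX}

\begin{EX}[Strictness of the step size bound]\label{ex:end}
Let $f(x,u)=(x-u)^2/2$, $\beta=0$, $\alpha=2$ and $x^{(0)}=0$. Then $x^{(k+1)}=2u-x^{(k)}$. At $u=0$ every iterate equals the minimizer, but $D_ux^{(k)}$ alternates between $0$ and $2$, while $D_ux^*=1$.
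\end{EX}

\section{Conclusion}

Accelerated convergence of the Heavy-ball derivatives rests on two facts. The Hessian is symmetric, which makes the linearized step contract in an explicit norm. The derivative is linear in the direction, which lets us make its coupling to the iterates as weak as we like. A single estimate then gives the rate of both sequences.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:conv}.}\label{app:conv}

\begin{proof}
We omit the argument $u$. The set $\X$ is closed and convex. It is also bounded, since a finite convex function with one non-empty bounded sublevel set, here $\{x^*\}$, has only bounded sublevel sets \cite[Corollary~8.7.1]{Roc70}. Put
\[
p_k:=x^{(k)}-x^{(k-1)}\,,\qquad E_k:=f(x^{(k)})+\frac{\beta}{2\alpha}\norm{p_k}^2\,,\qquad\eta:=\frac{1-\beta}\alpha-\frac L2>0\,.
\]
We show by induction that $E_{k+1}\le E_k-\eta\norm{p_{k+1}}^2$. So assume $E_k\le E_0=f(x^{(0)})$. We may also assume $p:=p_{k+1}\ne0$, as the other case is trivial.

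Let $t$ be the largest number in $[0,1]$ with $x^{(k)}+tp\in\X$. Then $t>0$, because either $f(x^{(k)})<f(x^{(0)})$, or else $\beta p_k=0$ and $p=-\alpha\nabla f(x^{(k)})$ is a descent direction. We apply Taylor's formula on the segment, using $\alpha\nabla f(x^{(k)})=\beta p_k-p$, and then the bounds $2t\langle p_k,p\rangle\le\norm{p_k}^2+t^2\norm p^2$ and $t^2\le t$:
\[
f(x^{(k)}+tp)\le f(x^{(k)})+\frac t\alpha\langle\beta p_k-p,p\rangle+\frac{Lt^2}2\norm p^2
\le E_k-t\Big(\eta+\frac\beta{2\alpha}\Big)\norm p^2\,.
\]
The right side is less than $f(x^{(0)})$, so maximality forces $t=1$. This proves the claim.

It follows that $x^{(k)}\in\X$ and $\sum_k\norm{p_k}^2<\infty$. Hence $\nabla f(x^{(k)})\to0$, and the only cluster point of the bounded sequence $(x^{(k)})$ is $x^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:GD}.}\label{app:GD}

\begin{proof}
This is the argument of \cite{MO19}. By \eqref{eq:mL}, $q_{GD}\le\max\{1-\alpha m,\alpha L-1\}$, which gives both claims about $q_{GD}$. By Lemma~\ref{lem:conv}, there is $k_0$ with $x^{(k)}\in\B$ for $k\ge k_0$. Since $\nabla_xf(x^*,u)=0$ and $J(x^*)(\dot x^*,s)=0$,
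\begin{align*}
e^{(k+1)}&=\int_0^1R(x^*+te^{(k)})\,e^{(k)}\,dt\,,\\
\dot e^{(k+1)}&=R(x^{(k)})\dot e^{(k)}-\alpha\big(J(x^{(k)})-J(x^*)\big)(\dot x^*,s)\,.
\end{align*}
Thus $\norm{e^{(k+1)}}\le q_{GD}\norm{e^{(k)}}$ and $\norm{\dot e^{(k+1)}}\le q_{GD}\norm{\dot e^{(k)}}+C_1\norm{e^{(k)}}$ for $k\ge k_0$. Induction on $j$ gives the two bounds.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:rate}.}\label{app:rate}

\begin{proof}
(i) From $0\prec\alpha H(x)\prec2(1+\beta)I$ we get $\norm{R(x)}<1+\beta$, so $\tau=1$ is admissible.

(ii) Here $\alpha m=(1-\sqrt\beta)^2$ and $\alpha L=(1+\sqrt\beta)^2<2(1+\beta)$. By \eqref{eq:mL}, $\norm{R(x)}\le2\sqrt\beta$, so every $\tau>\sqrt\beta=q^*$ is admissible.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}.}\label{app:key}

\begin{proof}
Write $R=(\tau+\beta/\tau)A$. Then $A$ is symmetric and $\norm A<1$. Put $\sigma:=(1-\norm A^2)^{1/2}$. The positive definite form
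\[
V(v,w)^2:=\norm v^2-2\tau\langle Av,w\rangle+\tau^2\norm w^2
\]
defines a norm $V$ on pairs of vectors. Completing the square in either variable gives
\begin{align}
V(v,w)^2&=\norm{v-\tau Aw}^2+\tau^2\big(\norm w^2-\norm{Aw}^2\big)\label{eq:sq1}\\
&=\norm{Av-\tau w}^2+\norm v^2-\norm{Av}^2\,.\label{eq:sq2}
\end{align}
In particular, $\sigma\norm v\le V(v,w)\le\norm v+\tau\norm w$. Now evaluate \eqref{eq:sq1} at $(Rv-\beta w,v)$ and compare with \eqref{eq:sq2}, using $\beta/\tau<\tau$:
\[
V(Rv-\beta w,v)^2=\frac{\beta^2}{\tau^2}\norm{Av-\tau w}^2+\tau^2\big(\norm v^2-\norm{Av}^2\big)\le\tau^2\,V(v,w)^2\,.
\]
Let $V_k:=V(z^{(k)},z^{(k-1)})$. Since $V(d,0)=\norm d$ for every $d$, the triangle inequality gives
\[
V_{k+1}\le\tau V_k+\sigma\delta\norm{z^{(k)}}\le(\tau+\delta)V_k\qquad(k\ge k_0)\,.
\]
Hence $\sigma\norm{z^{(k)}}\le V_k\le(\tau+\delta)^{k-k_0}V_{k_0}$, which yields the claim.
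\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}.}\label{app:main}

\begin{proof}
The claims about $q$ are Lemma~\ref{lem:rate}. Put $R:=R(x^*)$, $\delta:=\gamma/2$ and $\tau:=q+\delta$. Let $\sigma$ be given by Lemma~\ref{lem:key} for the matrix $\operatorname{diag}(R,R)$, which has the same norm as $R$.

It suffices to show, for each direction $s$, that $z^{(k)}:=(e^{(k)},\dot e^{(k)})$ is $O((q+\gamma)^k)$. The vectors $\dot e^{(k)}$ and $\dot x^*$ are linear in $s$, and $e^{(k)}$ does not depend on $s$. We may therefore rescale $s$ so that
\begin{equation}\label{eq:small}
\alpha C\norm{(\dot x^*,s)}<\sigma\delta\,.
\end{equation}
We have $\nabla_xf(x^*,u)=0$ and, by \eqref{eq:IFT}, $J(x^*)(\dot x^{(k)},s)=H(x^*)\dot e^{(k)}$. So \eqref{eq:HB} and \eqref{eq:F} can be written as
\begin{align*}
e^{(k+1)}-Re^{(k)}+\beta e^{(k-1)}&=-\alpha\int_0^1\big(H(x^*+te^{(k)})-H(x^*)\big)e^{(k)}\,dt\,,\\
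\dot e^{(k+1)}-R\dot e^{(k)}+\beta\dot e^{(k-1)}&=-\alpha\big(J(x^{(k)})-J(x^*)\big)(\dot x^{(k)},s)\,.
\end{align*}
Once $x^{(k)}\in\B$, Assumption~\ref{A2} bounds the sum of the norms of the right sides by
\[
\alpha C\norm{e^{(k)}}\big(\norm{e^{(k)}}+\norm{\dot e^{(k)}}+\norm{(\dot x^*,s)}\big)
\le\alpha C\big(2\norm{e^{(k)}}+\norm{(\dot x^*,s)}\big)\norm{z^{(k)}}\,.
\]
By \eqref{eq:small} and $e^{(k)}\to0$, this is at most $\sigma\delta\norm{z^{(k)}}$ for all large $k$. Lemma~\ref{lem:key} gives $\norm{z^{(k)}}=O((\tau+\delta)^k)=O((q+\gamma)^k)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prp:inexact}.}\label{app:inexact}

\begin{proof}
Lemma~\ref{lem:rate} gives $q(x^{(K)})<1$. Evaluate $R$, $G$ and $\varphi$ at $x^{(K)}$. The constant sequence $\varphi s$ satisfies the recursion \eqref{eq:FI}. Hence $z^{(k)}:=\hat x^{(k)}-\varphi s$ obeys
\[
z^{(k+1)}=Rz^{(k)}-\beta z^{(k-1)}\,,\qquad z^{(-1)}=z^{(0)}=-\varphi s\,.
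\]
Lemma~\ref{lem:key} with $\delta=0$ and $k_0=0$ gives the first bound, with $c=(1+\tau)/\sigma$. For $\beta=0$ we simply have $z^{(k)}=-R^k\varphi s$.

Define polynomials in $R$ by $Q_{-1}=0$, $Q_0=I$ and $Q_{j+1}=RQ_j-\beta Q_{j-1}$, and put $M_k:=-\alpha\sum_{0\le j<k}Q_jG$. Induction on \eqref{eq:FI} and \eqref{eq:RI} gives $\hat x^{(k)}=M_ks$, $\tilde x_k=r^TQ_k$ and $\tilde u_k=r^TM_k$. The first bound holds for all $s$, so $\norm{M_k-\varphi}\le c\,\tau^k\kappa/m$. This implies the second bound.
\end{proof}

\end{document}
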